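# A Short Proof That Hypercube Deliberation May Need Exponentially Large Compromises

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deliberation model of Elkind, Grossi, Shapiro and Talmon, agents gather in coalitions behind proposals that they prefer to the status quo. In a *$k$-compromise*, members of at most $k$ coalitions regroup into a coalition that is larger than each of them. Elkind, Ghosh and Goldberg (2022) proved that, on the $d$-dimensional hypercube, there are initial coalition structures from which a most popular proposal can be reached only if $k=2^{\Omega(d)}$. We give a short, self-contained proof of their theorem, based on the fact that two majorities of the same set intersect. It yields the bound $k>2^{\lfloor d/2\rfloor-1}$ for every $d\ge 2$, whereas the bound from the original proof is below $2^{d/9}$. Like the original construction, ours uses a number of agents that is doubly exponential in $d$, and we show that this cannot be avoided.

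## 1 Introduction

Picture an association whose members want to revise its statutes. There are $d$ possible amendments, and each member has a favorite package of them. Members form factions, each campaigning for one package, and from time to time a few factions meet to look for a package that would attract a larger following. Suppose that all such meetings have stopped producing results. The members would like to conclude that no package is more popular than that of the largest faction. Yet a better package may exist, with its supporters spread over so many factions that no small meeting has a reason to adopt it.

Elkind et al. (2020) formalized this situation by placing agents, proposals and the status quo in a metric space. They showed that meetings of two coalitions suffice when every point of $\mathbb R^d$ is a feasible proposal, while on the hypercube $\{0,1\}^d$ meetings of $d$ coalitions may be required. Elkind, Ghosh and Goldberg (2022) raised the latter bound to $2^{\Omega(d)}$.

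Their proof is rather involved. It arranges the coordinates into triples of triples, orders the coalitions along a Hamiltonian path in a Kneser graph, and balances two numerical parameters. It then excludes the competing proposals through a nested case analysis.

### 1.1 Our Contribution

We revisit this lower bound and address three questions.

- Does it have a simple proof? We derive it from one short lemma and a counting argument with two cases. The proof uses no outside results and has no parameters to balance.
- How many coalitions may have to meet? For every $d\ge2$ we construct an unsuccessful structure of $2^{\lfloor d/2\rfloor-1}+1$ coalitions in which progress requires all of them (Theorem 2).
- How many agents does such an example need? With $n$ agents on the $d$-hypercube, compromises among $O(d\log n)$ coalitions always suffice (Proposition 4). An exponential lower bound therefore requires doubly exponentially many agents.

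### 1.2 Related Work

The closest work is that of Elkind, Ghosh and Goldberg (2022, Theorem 17), which contains the only earlier proof of the exponential bound that we know of. We keep several of their ideas. Proposals are unions of blocks of coordinates, and their supporters sit at bare majorities that meet each of these blocks. Coalition sizes vary geometrically, and a one-coordinate proposal draws support from every coalition.

The main difference is that their coalitions serve two purposes at once. The same weights must let the one-coordinate proposal win narrowly and must keep its many rivals from doing better. The most delicate rivals are handled through the Hamiltonicity of Kneser graphs (Chen 2003). We separate the two purposes. We first build coalitions that admit no compromise at all, for which crude weights are enough. We then add one coalition that makes the one-coordinate proposal win by a single vote.

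The added coalition has the same two-position shape as the larger coalitions in Example 7 of Elkind et al. (2020). Letting each weight exceed the total of all earlier ones is a standard device, and the intersection of majorities is folklore.

For other work on deliberation in small groups, see Fain et al. (2017). Briman, Shapiro and Talmon (2025) study how compromise proposals can be generated automatically.

## 2 Preliminaries

We use the hypercube model of Elkind et al. (2020), writing the points of $\{0,1\}^d$ as subsets of $[d]=\{1,\dots,d\}$. A *$d$-hypercube deliberation space* consists of finitely many agents, each with a non-empty *position* $V\subseteq[d]$. As in the earlier work, agents may share a position. The *status quo* is $\varnothing$, and every non-empty $Y\subseteq[d]$ is a *proposal*.

An agent at $V$ *approves* $Y$ if, in Hamming distance, she is strictly closer to $Y$ than to $\varnothing$. We then also say that $V$ approves $Y$. The two distances are $|V\setminus Y|+|Y\setminus V|$ and $|V\setminus Y|+|Y\cap V|$, so

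$$V\text{ approves }Y\iff |Y\setminus V|<|Y\cap V|. \tag{1}$$

Thus, $V$ approves $Y$ exactly when it contains a strict majority of the elements of $Y$. Since two strict majorities of a set intersect,

$$V\text{ and }W\text{ both approve }Y\ \Longrightarrow\ V\cap W\cap Y\ne\varnothing. \tag{2}$$

A *coalition* is a non-empty set of agents together with a proposal that they all approve, which the coalition is said to *support*. A *coalition structure* is a partition of the agents into coalitions.

**Definition 2.1** ($k$-Compromise Transitions). Choose at most $k$ coalitions, called the *participants*, and a proposal $Y$. Let $C$ be the set of all members of the participants who approve $Y$. If $C$ is strictly larger than every participant, there is a *$k$-compromise transition* in which the agents in $C$ form a new coalition supporting $Y$. All other agents remain where they are.

A coalition structure is *$k$-terminal* if it admits no $k$-compromise transition. The *score* of a proposal is the number of agents who approve it. A structure is *successful* if some coalition supports a proposal of maximum score and contains all agents who approve that proposal. Equivalently, no score exceeds the size of the largest coalition.

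Deliberation may start from any coalition structure. Accordingly, $k$-compromise transitions are *necessary for a successful deliberation* in a given space if that space has a structure that is $(k-1)$-terminal and unsuccessful.

## 3 Size of Compromises

The result that we set out to prove is the following.

**Theorem 1** (Elkind, Ghosh and Goldberg 2022). *For some $k=2^{\Theta(d)}$, there exist $d$-hypercube deliberation spaces in which $k$-compromise transitions are necessary for a successful deliberation.*

Their proof applies when $d-1$ is a large odd multiple of $27$, and gives $k=\binom{(d-1)/9}{(d-1)/27}-1<2^{d/9}$. We establish a stronger statement.

**Theorem 2.** *Let $d\ge2$ and $m=2^{\lfloor d/2\rfloor-1}$. There is a $d$-hypercube deliberation space with a structure $\mathbf D$ of $m+1$ coalitions such that*

1. *$\mathbf D$ is not successful;*
2. *every compromise transition from $\mathbf D$ has all $m+1$ coalitions as participants.*

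*In particular, $(m+1)$-compromise transitions are necessary for a successful deliberation in this space.*

We first describe $m$ groups of positions, each of which can agree on exactly one proposal.

Let $t=\lfloor d/2\rfloor-1$, and give $2t+2$ distinct coordinates the names $a_1,\dots,a_t,b_1,\dots,b_t,c,e$. List the subsets of $[t]$ as $S_1,\dots,S_m$ in non-decreasing order of size. For $j\in[m]$, put

$$A_j=\{a_p:p\in S_j\},\qquad B_j=\{b_p:p\in S_j\}\cup\{c\},\qquad X_j=A_j\cup B_j,$$

and define the $j$-th group of positions as

$$\mathcal P_j=\{B_j\}\cup\big\{A_j\cup\{x\}:x\in B_j\big\}.$$

**Lemma 3.** *For each $j\in[m]$:*

*(i) all positions in $\mathcal P_j$ approve $X_j$, and no other proposal is approved by all of them;*

*(ii) if $i<j$, then no position in $\mathcal P_i$ approves $X_j$.*

*Proof.* Let $s=|S_j|$, so that $|X_j|=2s+1$.

(i) Each position in $\mathcal P_j$ consists of $s+1$ elements of $X_j$, and so approves $X_j$. Conversely, suppose that all of them approve $Y$. For each $x\in B_j$, the positions $B_j$ and $A_j\cup\{x\}$ have only $x$ in common, so $x\in Y$ by (2). Hence $B_j\subseteq Y$. Applying (1) to $V=A_j\cup\{c\}$, we get

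$$s=|B_j\setminus\{c\}|\le|Y\setminus V|<|Y\cap V|\le|V|=s+1.$$

This forces $Y\setminus V=B_j\setminus\{c\}$ and $Y\cap V=V$, that is, $Y=X_j$.

(ii) A position in $\mathcal P_i$ consists of one of $a_p,b_p$ for each $p\in S_i$, together with one more coordinate. It therefore contains at most $|S_i\cap S_j|+1$ elements of $X_j$. Our ordering ensures that $S_j\not\subseteq S_i$, so this number is at most $s$, which is less than half of $|X_j|$. ∎

*Proof of Theorem 2.*

**Construction.** We create coalitions $C_1,\dots,C_m$ in this order. Let $n_j=|C_1|+\dots+|C_{j-1}|$, with $n_1=0$. Coalition $C_j$ has $n_j+1$ agents at each position in $\mathcal P_j$, and supports $X_j$.

Call the agents created so far *ordinary*. Let $M$ be their number, and let $N$ be the number of those whose position contains $c$. No ordinary agent's position contains $e$. Each of $C_1,\dots,C_m$ has an agent whose position contains $c$, because $c\in B_j$. In particular, $N\ge1$.

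The last coalition, $C_{m+1}$, has $M$ agents at $\{c,e\}$ and $N-1$ agents at $\{e\}$, and supports $\{e\}$. By Lemma 3(i) and (1), every agent approves the proposal of her coalition, so we have a coalition structure $\mathbf D$.

**The structure is not successful.** No coalition has more than $M+N-1$ members. However, $M+N$ agents have $c$ in their positions, and all of them approve $\{c\}$.

**Every transition needs all coalitions.** Consider a transition that forms a coalition $C$ supporting $Y$, and let $C_j$ be the participant with the largest index. Since $|C|>|C_j|$, the set $C$ contains an agent $u$ from some $C_i$ with $i<j$.

*Case 1: $j\le m$.* As $u$ approves $Y$, Lemma 3(ii) gives $Y\ne X_j$. By Lemma 3(i), some position in $\mathcal P_j$ does not approve $Y$. So $C$ misses at least $n_j+1$ members of $C_j$, while the other participants contribute at most $n_j$ agents. This contradicts $|C|>|C_j|$.

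*Case 2: $j=m+1$.* Here $|C|\ge M+N$. The position of $u$ is disjoint from $\{e\}$, so by (2) no agent at $\{e\}$ belongs to $C$. There are only $M<|C|$ ordinary agents, so $C$ must include an agent at $\{c,e\}$. By (2) again, the position of each ordinary agent in $C$ meets $\{c,e\}$, and hence contains $c$.

Thus every member of $C$ has $c$ in her position. There are exactly $M+N$ such agents, so $C$ contains all of them. Each of the $m+1$ coalitions includes one of these agents, and is therefore a participant. ∎

**Example.** For $d=4$, writing $a=a_1$ and $b=b_1$, the construction gives the following structure.

| Coalition | Members | Proposal | Size |
|---|---|---|---|
| $C_1$ | one at $\{c\}$ | $\{c\}$ | 1 |
| $C_2$ | two at each of $\{b,c\}$, $\{a,b\}$, $\{a,c\}$ | $\{a,b,c\}$ | 6 |
| $C_3$ | seven at $\{c,e\}$, four at $\{e\}$ | $\{e\}$ | 11 |

The proposal $\{c\}$ has score $1+4+7=12$, but no two coalitions can compromise.

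## 4 Number of Agents

In our construction $|\mathcal P_j|\le t+2$, so $n_j+|C_j|+1\le(t+3)(n_j+1)$. Hence $M<(t+3)^m$, and there are fewer than $3(t+3)^m$ agents in total. This bound is doubly exponential in $d$. The next observation, which is not needed for Theorem 2, shows that such growth is unavoidable.

**Proposition 4.** *In a $d$-hypercube deliberation space with $n$ agents, if $k\ge2d(1+\log_2n)$, then every $k$-terminal coalition structure is successful.*

*Proof.* Let $s_1\ge\dots\ge s_q$ be the coalition sizes in a $k$-terminal structure. Whenever $i+2d-1\le q$, the $2d$ coalitions numbered $i,\dots,i+2d-1$ contain at least $2d\,s_{i+2d-1}$ agents. Positions are non-empty, so some coordinate $x$ lies in the positions of at least $2s_{i+2d-1}$ of these agents, who all approve $\{x\}$. Since $k\ge2d$ and the structure is $k$-terminal, it follows that

$$s_i\ge2s_{i+2d-1}.$$

Let $h=\lfloor\log_2n\rfloor+1$. If $q>(2d-1)h$, then applying this inequality $h$ times gives $s_1\ge2^h>n$, which is impossible. So $q\le(2d-1)h\le k$, and all coalitions may take part in a single transition. A proposal with score above $s_1$ would yield such a transition. Hence there is no such proposal, and the structure is successful. ∎

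Consequently, an unsuccessful $k$-terminal structure has more than $2^{k/(2d)-1}$ agents. For $k=2^{\Omega(d)}$, this is $2^{2^{\Omega(d)}}$.

## 5 Conclusions and Future Work

We have obtained the exponential lower bound for hypercube deliberation from three ingredients: intersecting majorities, rapidly growing coalition sizes, and one coalition that falls a single vote short.

The right exponent remains to be found. Theorem 2 shows that more than $2^{\lfloor d/2\rfloor-1}$ participants may be needed, while the upper bound of Elkind et al. (2020) is of order $2^d$. It would also be interesting to know how far the $O(d\log n)$ bound of Proposition 4 can be lowered when the number of agents is polynomial in $d$.
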